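\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\title{Online Approximate Optimal Station Keeping of a Fully Actuated Marine Craft in a Measured Tidal or Slowly Varying Current}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Station keeping of a fully actuated marine craft in a bounded, spatially uniform, time-varying current is considered, with a cost that charges the entire thrust. The hydrodynamic parameters are unknown but lie in a known compact convex set. The state, the current, and its rate are measured without noise, and the future current is unknown. A dynamic programming policy is developed that keeps the state uniformly ultimately bounded without excitation, rank conditions, or a differentiable value function. Its cost is compared with that of the best trajectory in a prescribed operating envelope, chosen with knowledge of the parameters and of the entire current. For planar craft with forces of at most quadratic growth, the comparison extends to all trajectories. If the current is a finite sum of unknown sinusoids plus a remainder whose $k$th derivative has $L^1$ norm $P$ on $[0,T]$, then the excess cost is $O(\log T+T^{k/(k+1)}P^{1/(k+1)})$. One policy attains this bound for all $k$, $P$, and $T$. For an explicit planar craft and $P\le T$, no causal controller can improve the order of the second term. Computation is treated as instantaneous, and the results are theoretical.
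\end{abstract}

\section{Introduction}

Survey vehicles, drilling vessels, and sensing platforms spend much of their service life holding position against moving water. Over a long deployment, most of the thrust is spent opposing the current. That thrust depends on the pose of the vehicle (e.g., a hull turned into the flow has less drag than a hull lying across it). Hence, the best compromise between accuracy and effort moves as the current changes.

Following this compromise is difficult because the dynamics are nonlinear, the hydrodynamics are uncertain, and the future current is unknown. Positioning methods are surveyed in \cite{Sorensen}, and weathervaning is treated in \cite{FossenStrand}. Adaptive dynamic programming (ADP) accounts for a cost explicitly. Model-based ADP relaxes persistence of excitation \cite{KWD}, and other variants achieve asymptotic or global stability \cite{VMH,Jiang}; however, these results concern time-invariant regulation. A disturbance is treated as an adversary in \cite{WaltersDixon}, and optimal controllers for a linear ship model forced at known frequencies are given in \cite{KPC}.

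The starting point of this paper is Theorem 1 of Walters, Kamalapurkar, Voight, Schwartz, and Dixon \cite{Walters}. It establishes uniformly ultimately bounded (UUB) regulation and UUB policy error under two rank conditions, gain conditions involving unknown quantities, and a continuously differentiable value function. The current is canceled by a feedforward term that is not charged in the cost, so the policy being approximated is optimal only for a current-free residual model. A footnote in \cite{Walters} reports that no method was known to guarantee both optimality and stability under a time-varying current. The distinction matters: in the example of Section \ref{sec:lower}, the exactly optimal residual policy has an excess cost that grows linearly in time, even in a constant current.

Excess cost over a controller that knows the future is called dynamic regret. For nonlinear predictive control, it is bounded in \cite{Lin} given sufficiently accurate previews and decaying sensitivity of optimal trajectories. An $O(T^{3/4})$ bound with online identification is obtained in \cite{Zhou} when the predictive value function is bounded by a multiple of the stage cost. Time-varying economic predictive control is analyzed in \cite{GP} for known data under turnpike assumptions. In station keeping, no preview is supplied, and a small change in the current can move the best heading by a large angle.

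In this paper, stability and near-optimality are established for the actual dynamics and the total thrust. Theorem \ref{thm:main} bounds the regret by the cost of describing the current with a dictionary of signals. Corollary \ref{cor:rates} derives the rate stated in the abstract, and Corollary \ref{cor:policy} converts regret into a mean-square policy error when the value function is locally Lipschitz and the envelope is inactive. The comparison trajectories lie in an operating envelope, which excludes the Euler angle singularity in six degrees-of-freedom (DOF). For planar craft with forces of at most quadratic growth, a large envelope is shown to be inactive and the value function to be locally Lipschitz. The rank conditions, recorded data, neutral buoyancy, and differentiability required in \cite{Walters} are not used, and the only tuning condition involves known quantities. In exchange, bounds on the parameters and on the current must be known, the current is uniform in space, and the controller, which differs from that of \cite{Walters}, requires much more computation.

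Several known ideas are used. The closest in form is due to Eli\'a\v{s}, Kaplan, Mansour, and Moran \cite{EKMM}, who bound the regret of caching by learning a rarely changed forecast from a hypothesis class and following a plan that is optimal on every prefix. The forecaster below is a weighted majority method \cite{LW}, combined with metric entropy as in \cite{Vovk}. The identifier uses integral data \cite{Parikh} and finitely many triggered least-squares updates \cite{KK}. Parameter uncertainty is handled by optimism (cf. \cite{AYS}), and trajectories are spliced as in infinite-horizon variational problems (cf. \cite{LM}). The contribution is the resulting guarantee for the nonlinear craft, together with Theorem \ref{thm:lower}, which shows on an explicit planar craft that the rate is optimal up to the additive logarithm.

\section{Vehicle Model}

As in \cite{Walters}, the craft is described by \cite[Section 7.5]{Fossen}
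\begin{gather}
\dot\eta=J_E(\eta)\nu,\label{eq:kin}\\
M_{RB}\dot\nu+C_{RB}(\nu)\nu+M_A\dot\nu_r+C_A(\nu_r)\nu_r+D_A(\nu_r)\nu_r+G(\eta)=\tau,\label{eq:dyn}
\end{gather}
where $\eta\in\R^n$ is the pose relative to the station, $\nu\in\R^n$ and $\nu_c\in\R^n$ are the body-fixed velocities of the craft and of the water, $\nu_r\triangleq\nu-\nu_c$, and $\tau\in\R^n$ is the applied force and moment. The subscripts $RB$ and $A$ distinguish rigid body terms from hydrodynamic terms, and $G$ is the restoring force. The state is $\zeta\triangleq(\eta,\nu)$, and $M\triangleq M_{RB}+M_A$ is invertible.

\begin{assumption}\label{as:model}
The matrix $J_E$ is smooth and invertible on a product $\Omega\subset\R^n$ of symmetric open intervals.\footnote{For a planar craft, $\Omega=\R^3$. For six DOF with Euler angles, the pitch is restricted to $(-\pi/2,\pi/2)$.} The terms $M_{RB}$, $M_A$, $C_{RB}$, and $G$ are known, and
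\[
C_A(\nu_r)\nu_r+D_A(\nu_r)\nu_r=Y(\nu_r)\theta
\]
with $Y$ known. The functions $C_{RB}$, $G$, and $Y$ are locally Lipschitz. The unknown vector $\theta$ lies in a known compact convex set $\Theta\subset\R^p$ of diameter $d_\Theta$.
\end{assumption}

\begin{assumption}\label{as:current}
The current is $\nu_c=\Lambda(\eta)c(t)$, where $c:[0,\infty)\to\R^d$ is the continuously differentiable earth-fixed current and $\Lambda$ is the known smooth transformation to body coordinates. The signal $w\triangleq(c,\dot c)$ takes values in a known box $\mathcal W\triangleq[-\bar w,\bar w]^{2d}$. Present values of $\zeta$ and $w$ are measured without error.\footnote{Given $\zeta$, measuring $w$ is equivalent to measuring $\nu_c$ and $\dot\nu_c$, as is assumed in \cite{Walters}.}
\end{assumption}

Let $x\triangleq(\eta,\dot\eta)$, which is related to $\zeta$ by a smooth change of coordinates. Substituting $\nu=J_E^{-1}\dot\eta$ into \eqref{eq:dyn} yields
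\begin{equation}
\tau=B(\eta)\ddot\eta+\phi(x,w)+Y(x,w)\theta,\label{eq:inv}
\end{equation}
where $B\triangleq MJ_E^{-1}$, the regressor is now written as a function of $(x,w)$, and
\[
\phi\triangleq M\tfrac{d}{dt}(J_E^{-1})\dot\eta+C_{RB}(\nu)\nu-M_A\dot\nu_c+G(\eta)
\]
is a known, locally Lipschitz function of $(x,w)$. Thus, every path in $\Omega$ with square-integrable acceleration is a trajectory of the craft. For a path $\gamma$, let $[\gamma]\triangleq(\gamma,\dot\gamma,\ddot\gamma)$. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and the vector $1$-norm by $\|\cdot\|_1$.

\section{System Identifier}

Without excitation, $\theta$ may never be identified. The identifier is instead designed so that the force it fails to predict has a small integral over all time.

\subsection{Parameter Update}

Let $\mathcal Y(t)\triangleq\int_0^tY\,ds$, evaluated along the trajectory. Integrating \eqref{eq:dyn} shows that the measurable signal
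\[
y(t)\triangleq\int_0^t\big(\tau-C_{RB}(\nu)\nu-G(\eta)\big)ds-M\big(\nu(t)-\nu(0)\big)+M_A\big(\nu_c(t)-\nu_c(0)\big)
\]
equals $\mathcal Y(t)\theta$. Define $\Sigma(t)\triangleq\int_0^t\mathcal Y^T\mathcal Y\,ds$ and $\chi(t)\triangleq\int_0^t\mathcal Y^Ty\,ds$. At each update time $s_j$, beginning with $s_0=0$, set
\[
\Theta_j\triangleq\{\vartheta\in\Theta:\Sigma(s_j)\vartheta=\chi(s_j)\},
\]
select any $\hat\theta_j\in\Theta_j$, and let $\Pi_j$ be the orthogonal projector onto $\ker\Sigma(s_j)$. For a threshold $\varepsilon>0$, the next update occurs at the first time $s_{j+1}$, if any, such that
\begin{equation}
\int_{s_j}^{s_{j+1}}\|Y\Pi_j\|\,dt=\varepsilon.\label{eq:trigger}
\end{equation}
The values in force at time $t$ are denoted by $\Theta(t)$, $\hat\theta(t)$, and $\Pi(t)$.

\subsection{Convergence Analysis}

\begin{lem}\label{lem:id}
As long as the trajectory exists, $\Theta(t)$ is compact, convex, and contains $\theta$. At most $p$ updates occur after $s_0$, and
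\begin{equation}
\int_0^t\|Y\Pi\|\,ds\le p\varepsilon,\qquad
\|Y(\vartheta-\theta)\|\le d_\Theta\|Y\Pi(t)\|\quad\forall\vartheta\in\Theta(t).\label{eq:id}
\end{equation}
\end{lem}

\begin{IEEEproof}
Since $\chi=\Sigma\theta$, it follows that $\Theta_j=\Theta\cap(\theta+\ker\Sigma(s_j))$, which gives the first claim and the second inequality. For $t>0$, a vector $z$ lies in $\ker\Sigma(t)$ if and only if $\mathcal Yz$, and hence $Yz$, vanishes on $[0,t]$. The kernels are therefore nested. If \eqref{eq:trigger} holds, then $Yz\ne0$ somewhere in $[s_j,s_{j+1}]$ for some $z\in\ker\Sigma(s_j)$, so the kernel loses a dimension. After $p$ updates, $\Pi=0$. Hence, $\Pi\neq0$ on at most $p$ intervals between updates, and each contributes at most $\varepsilon$ to the integral.
\end{IEEEproof}

\section{Problem Formulation}

\subsection{Operating Envelope}

Select positive constants $b_1,\dots,b_n,\bar v,\bar a$ with $\prod_i[-b_i,b_i]\subset\Omega$, and define
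\[
\mathcal X\triangleq\Big\{x:\ |\eta_i|+\frac{\dot\eta_i^2}{2\bar a}\le b_i,\ |\dot\eta_i|\le\bar v,\ i=1,\dots,n\Big\},\qquad
\mathcal E\triangleq\mathcal X\times[-\bar a,\bar a]^n.
\]
The envelope $\mathcal E$ is compact and convex, and the origin is in its interior. A path $\gamma$ with Lipschitz derivative is called \emph{admissible} if $[\gamma]\in\mathcal E$ almost everywhere. Every compact subset of $\Omega\times\R^{2n}$ is contained in some envelope.

\begin{lem}\label{lem:connect}
There is a constant $T_s$ such that any state in $\mathcal X$ can be joined to any other by an admissible path of duration $T_s$. Every admissible path on a compact interval has an admissible extension to $\R$.
\end{lem}

\begin{IEEEproof}
Each coordinate is treated separately. Braking with $\ddot\eta_i=-\bar a\operatorname{sgn}\dot\eta_i$ stops the motion within time $\bar v/\bar a$. The coordinate is then moved monotonically to rest at zero along a cubic, whose fixed duration is long enough to respect $\bar v$ and $\bar a$. The quantity $|\eta_i|+\dot\eta_i^2/(2\bar a)$ does not increase in either phase. By waiting at zero, all coordinates reach the origin at a common fixed time. Since $\mathcal E$ is invariant under time reversal, every state in $\mathcal X$ can also be reached from the origin in that time. Both claims follow by concatenation.
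\end{IEEEproof}

\subsection{Nonlinear Optimal Station Keeping Problem}

The local cost is $r(\zeta,\tau)\triangleq\zeta^TQ\zeta+\|\tau\|_R^2$, where $\|\tau\|_R^2\triangleq\tau^TR\tau$ and $Q$, $R$ are symmetric positive definite. Based on \eqref{eq:inv}, define
\[
L_\vartheta(x,a,w)\triangleq\zeta^TQ\zeta+\|B(\eta)a+\phi(x,w)+Y(x,w)\vartheta\|_R^2,
\]
so that $r=L_\theta([\eta],w)$ along every trajectory. The optimal cost and the regret are
\begin{equation}
J_T^*\triangleq\inf_{\gamma\text{ admissible}}\int_0^TL_\theta([\gamma],w)\,dt,\qquad
\Reg(T)\triangleq\int_0^Tr(\zeta,\tau)\,dt-J_T^*.\label{eq:regret}
\end{equation}
The comparison path in \eqref{eq:regret} may depend on $\theta$, on $T$, and on the entire current, and its initial state is free. Let $V(t,\zeta)$ denote the infimum of the cost on $[t,T]$ over all trajectories starting from $\zeta$, with no envelope imposed. The following result is proved in Appendix \ref{app:envelope}.

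\begin{prop}\label{prop:free}
In addition to Assumptions \ref{as:model} and \ref{as:current}, suppose that $\Omega=\R^n$, that $J_E$ and $J_E^{-1}$ are bounded, and that $(\|\phi\|+\|Y\|)/(1+\|x\|^2)$ is bounded on $\R^{2n}\times\mathcal W$. Then there is an envelope, independent of $T\ge2$, of $\theta\in\Theta$, and of the current, for which $J_T^*$ is the minimum cost over all initial states and all square-integrable inputs. Furthermore, $V$ is locally Lipschitz on $[0,T]\times\R^{2n}$.
\end{prop}

The standard planar model with linear and quadratic damping satisfies these growth conditions.

\section{Approximate Policy}\label{sec:policy}

The policy forecasts the current, computes a plan for the forecast by a finite Bellman recursion, and tracks the plan until the forecast or the model is revised. Computations are treated as instantaneous.

Henceforth, $C$ denotes a positive constant whose value may change. It may depend on the known model, $Q$, $R$, $\Theta$, $\mathcal W$, the envelope, and the initial maneuver and tolerance in Section \ref{sec:applied}. It does not depend on $T$, $\theta$, the current, or the dictionary introduced next.

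\subsection{Current Forecast}

A \emph{dictionary} is a countable family of measurable signals $w^i:[0,\infty)\to\mathcal W$ with weights $\pi_i>0$, $\sum_i\pi_i\le1$. The actual current need not belong to it. The cost of describing the current is
\begin{equation}
\mathcal D_T\triangleq\inf_i\Big\{\log\frac1{\pi_i}+\int_0^T\|w-w^i\|_1\,dt\Big\}.\label{eq:D}
\end{equation}
Let $\pi_i(t)\triangleq\pi_i\exp(-\int_0^t\|w-w^i\|_1ds)$ and $Z(t)\triangleq\sum_i\pi_i(t)$.

Forecasts are issued at times $1=t_1<t_2<\cdots$. At $t_j$, a finite index set $F_j$ with $\sum_{i\in F_j}\pi_i(t_j)\ge Z(t_j)/2$ is selected. For all $t\ge t_j$, each coordinate of the forecast $\hat w^j(t)\in\mathcal W$ is the smallest weighted median of that coordinate of $\{w^i(t)\}_{i\in F_j}$, under the fixed weights $\pi_i(t_j)$. The forecast \emph{fails} when
\begin{equation}
\int_{t_j}^t\|w-\hat w^j\|_1\,ds=1.\label{eq:fail}
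\end{equation}
The time $t_{j+1}$ is the earlier of the failure time and $2t_j$. A failure takes at least $1/(4d\bar w)$ time units, so the times $t_j$ do not accumulate.

\begin{lem}\label{lem:forecast}
The number $N_T$ of failures in $[1,T]$ satisfies $N_T\le8\mathcal D_T$.
\end{lem}

\begin{IEEEproof}
Suppose that forecast $j$ fails at $t_{j+1}$. For each coordinate $l$ and time $t$, let $F(l,t)$ be the set of $i\in F_j$ such that $|w_l(t)-w^i_l(t)|\ge|w_l(t)-\hat w^j_l(t)|$. This set contains all signals on one side of the median, including ties, so its weight is at least $Z(t_j)/4$. Define
\[
z_i\triangleq\int_{t_j}^{t_{j+1}}\sum_l|w_l-\hat w^j_l|\,\mathbf 1_{i\in F(l,t)}\,dt.
\]
By \eqref{eq:fail}, $0\le z_i\le1$ and $\sum_i\pi_i(t_j)z_i\ge Z(t_j)/4$. Also, $z_i\le\int_{t_j}^{t_{j+1}}\|w-w^i\|_1dt$. Using $e^{-z}\le1-z/2$ on $[0,1]$ yields
\[
Z(t_{j+1})\le\sum_i\pi_i(t_j)e^{-z_i}\le\tfrac78Z(t_j).
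\]
Since $Z$ is nonincreasing and $Z(0)\le1$, it follows that $e^{-\mathcal D_T}\le Z(T)\le(7/8)^{N_T}\le e^{-N_T/8}$.
\end{IEEEproof}

\subsection{Value Function Approximation}

For a nonempty compact convex set $S\subset\Theta$, the optimistic local cost is
\[
L_S(x,a,w)\triangleq\min_{\vartheta\in S}L_\vartheta(x,a,w).
\]
It is Lipschitz on compact sets, uniformly in $S$, and $0\le L_S\le\bar L$ on $\mathcal E\times\mathcal W$ for a constant $\bar L$. It is convex in $a$ because $L_\vartheta$ is jointly convex in $(a,\vartheta)$. If $\theta\in S$, then $L_S\le L_\theta$.

A plan is computed at each time $s\ge1$ at which a forecast is issued or the identifier is updated. Let $S=\Theta(s)$, $H=s+T_s$, and $I=[s,s+H]$. Let $\hat w$ equal the latest forecast on $I$ and zero elsewhere. Select a step $h=H/N$, with $N$ an integer, such that
\begin{equation}
hH\le1,\qquad\sup_{|u|\le2h}\int_\R\|\hat w(t+u)-\hat w(t)\|\,dt\le1.\label{eq:step}
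\end{equation}
Every sufficiently small step satisfies \eqref{eq:step}, by continuity of translation in $L^1$.

Grid points $z_0,\dots,z_{N+1}\in h^3\mathbb Z^n$ define a continuously differentiable spline. On the cell $I_j\triangleq[s+(j-1)h,s+jh]$, it is given by
\begin{equation}
\frac{z_{j-1}+z_j}2+\frac{z_j-z_{j-1}}h\,u+\frac{z_{j+1}-2z_j+z_{j-1}}{2h^2}\,u^2,\qquad u=t-s-(j-1)h.\label{eq:spline}
\end{equation}
Let $\ell_j(z_{j-1},z_j,z_{j+1})$ be the integral of $L_S(\cdot,\hat w)$ along this arc if the arc is admissible, and $+\infty$ otherwise. The approximate value function is generated by
\begin{equation}
\hat V_{N+1}\triangleq0,\qquad\hat V_j(z,z')\triangleq\min_{z''}\big\{\ell_j(z,z',z'')+\hat V_{j+1}(z',z'')\big\}.\label{eq:bellman}
\end{equation}
Only finitely many triples have finite cost, and the zero spline is admissible. The \emph{plan} $\hat\gamma$ starts from a minimizer of $\hat V_1$ and follows the minimizers in \eqref{eq:bellman}. It is therefore an admissible spline of least cost.

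\begin{lem}\label{lem:plan}
For every $s'\in I$ and every admissible path $\gamma$ on $[s,s']$,
\begin{equation}
\int_s^{s'}L_S([\hat\gamma],\hat w)\,dt\le\int_s^{s'}L_S([\gamma],\hat w)\,dt+C.\label{eq:prefix}
\end{equation}
\end{lem}

\begin{IEEEproof}
First, let $s'=s+H$, and extend $\gamma$ to $\R$ by Lemma \ref{lem:connect}. Define $m_j\triangleq s+(j-\frac12)h$ and the probability densities $\mu_j(t)\triangleq h^{-1}\max\{0,1-|t-m_j|/h\}$. Then
\[
a_j\triangleq\frac{\gamma(m_{j+1})-2\gamma(m_j)+\gamma(m_{j-1})}{h^2}=\int\mu_j\ddot\gamma\,dt\in[-\bar a,\bar a]^n.
\]
For $\lambda\in[0,1]$, let $z_j$ be a grid point nearest to $\lambda\gamma(m_j)$, and let $\tilde\gamma$ be the resulting spline. The rounding errors are of order $h^3$, so \eqref{eq:spline} gives
\[
\big\|[\tilde\gamma](t)-\lambda\big(\gamma(t),\dot\gamma(t),a_j\big)\big\|\le C_1h,\qquad t\in I_j,
\]
with $C_1$ independent of $\lambda$. The point $(\gamma(t),\dot\gamma(t),a_j)$ lies in the convex set $\mathcal E$, which contains a ball of some radius $\varrho$ about the origin. Hence, $\tilde\gamma$ is admissible for $\lambda=1-C_1h/\varrho$. If this number is negative, then $H\le1/h<C_1/\varrho$, and \eqref{eq:prefix} follows directly from $L_S\le\bar L$.

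For $t\in I_j$, Lipschitz continuity and Jensen's inequality in the acceleration yield
\[
L_S\big([\tilde\gamma](t),\hat w(t)\big)\le\int\mu_j(t')\Big(L_S\big([\gamma](t'),\hat w(t')\big)+C\|\hat w(t)-\hat w(t')\|\Big)dt'+Ch.
\]
Integrate over $I_j$ and sum over $j=1,\dots,N$. The function $\sum_jh\mu_j$ is at most one and vanishes at distance more than $h/2$ from $I$. Therefore, the first term contributes at most $\int_IL_S([\gamma],\hat w)dt+\bar Lh$. Since $\mu_j\le1/h$ and $|t-t'|\le2h$ on the domain of integration, the second term contributes at most
\[
\frac Ch\int_{-2h}^{2h}\int_\R\|\hat w(t+u)-\hat w(t)\|\,dt\,du\le4C.
\]
The last term contributes $ChH\le C$. The plan costs no more than $\tilde\gamma$, which proves \eqref{eq:prefix} for $s'=s+H$.

For general $s'$, extend $\gamma$ to $I$ by joining it to $\hat\gamma$ at time $s'+T_s$ and following $\hat\gamma$ thereafter. If $s'+T_s>s+H$, use any admissible extension. On $[s',s+H]$, the extension costs at most $\bar LT_s$ more than $\hat\gamma$. Applying the first case and subtracting the cost of $\hat\gamma$ on $[s',s+H]$ completes the proof.
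\end{IEEEproof}

\subsection{Applied Control}\label{sec:applied}

On $[0,1]$, the reference $\eta_d$ is any twice continuously differentiable path in $\Omega$ from the initial state $x(0)$ to rest at the station. Whenever a plan is computed at a time $s$, the reference follows the path of Lemma \ref{lem:connect} from its present state to the state of $\hat\gamma$ at $s+T_s$, and then follows $\hat\gamma$. The next plan interrupts this procedure. Thus, $\eta_d$ is admissible on $[1,\infty)$. With $e\triangleq\eta-\eta_d$, the applied force and moment is
\begin{equation}
\tau=B(\eta)(\ddot\eta_d-2\dot e-e)+\phi(x,w)+Y(x,w)\hat\theta.\label{eq:control}
\end{equation}

Let $\mathcal K$ be the union of $\eta_d([0,1])$ and $\prod_i[-b_i,b_i]$. Select any tolerance $\rho\in(0,1]$ for which the closed $\rho$-neighborhood $\mathcal K_\rho$ of $\mathcal K$ lies in $\Omega$. The threshold in \eqref{eq:trigger} is selected such that
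\begin{equation}
p\,\varepsilon\,d_\Theta\max_{\eta\in\mathcal K_\rho}\|B(\eta)^{-1}\|<\rho.\label{eq:gain}
\end{equation}
All quantities in \eqref{eq:gain} are known, and every sufficiently small $\varepsilon$ satisfies it.

\section{Stability Analysis}

\begin{thm}\label{thm:main}
Provided Assumptions \ref{as:model} and \ref{as:current} and condition \eqref{eq:gain} hold, the policy of Section \ref{sec:policy} has the following properties for every dictionary and every initial state in $\Omega\times\R^n$. The closed-loop solution exists for all time, $\zeta,\tau\in\mathcal L_\infty$, and the state is UUB, with
\begin{equation}
\operatorname{dist}(x(t),\mathcal X)\le\sqrt2\,\rho,\qquad\forall t\ge1.\label{eq:uub}
\end{equation}
Furthermore, the regret with respect to admissible paths satisfies
\begin{equation}
\Reg(T)\le C\,(\log T+\mathcal D_T),\qquad\forall T\ge2.\label{eq:main}
\end{equation}
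Under the conditions of Proposition \ref{prop:free}, and with its envelope, \eqref{eq:main} holds with respect to all trajectories.
\end{thm}

\begin{IEEEproof}
Substituting \eqref{eq:control} into \eqref{eq:inv} yields
\[
\ddot e+2\dot e+e=\tilde a,\qquad\tilde a\triangleq B^{-1}Y(\hat\theta-\theta),\qquad e(0)=\dot e(0)=0.
\]
Between events, the right-hand side is locally Lipschitz in $(e,\dot e)$, and the events do not accumulate. The errors $e$ and $\dot e$ are the convolutions of $\tilde a$ with $t\exp(-t)$ and $(1-t)\exp(-t)$, respectively. Both kernels have supremum norm and $L^1$ norm at most one.

Let $\rho'<\rho$ denote the left-hand side of \eqref{eq:gain}. While $\|e\|\le\rho$, the pose lies in $\mathcal K_\rho$, and \eqref{eq:id} gives $\int_0^t\|\tilde a\|ds\le\rho'$. Hence, $\|e\|,\|\dot e\|\le\rho'$, and $\|e\|$ never reaches $\rho$. The solution is therefore global, \eqref{eq:uub} holds, and
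\begin{equation}
\int_0^\infty\big(\|e\|+\|\dot e\|+\|\ddot e\|\big)dt\le6\rho.\label{eq:L1}
\end{equation}
Since $x$ remains in a compact subset of $\Omega\times\R^n$, the signals $\zeta$, $\tilde a$, $\ddot e$, and $\tau$ are bounded.

Both $[\eta]$ and $[\eta_d]$ lie in a fixed compact set, on which $|L_\theta-L_\vartheta|\le C\|Y(\theta-\vartheta)\|$ for all $\vartheta\in\Theta$. Using \eqref{eq:id} and the Lipschitz continuity of the optimistic cost,
\[
r=L_\theta([\eta],w)\le L_{\Theta(t)}([\eta_d],w)+C\big(\|Y\Pi\|+\|[e]\|\big).
\]
Integrating, and using \eqref{eq:id} and \eqref{eq:L1}, yields
\begin{equation}
\int_0^Tr\,dt\le\int_1^TL_{\Theta(t)}([\eta_d],w)\,dt+C.\label{eq:track}
\end{equation}
Up to this point, only the admissibility of the reference after time one has been used.

Let $\gamma$ be any admissible path on $[0,T]$. Consider a plan computed at $s$ that remains in force until $s'\le T$. The forecast in use was issued at some $t_j\le s$ and expires by $2t_j$, so $s'\in I$. By \eqref{eq:fail}, $\int_s^{s'}\|w-\hat w\|_1dt\le1$. The reference differs from the plan for at most $T_s$ time units. Consequently,
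\begin{align}
\int_s^{s'}L_S([\eta_d],w)\,dt&\le\int_s^{s'}L_S([\hat\gamma],\hat w)\,dt+C\nonumber\\
&\le\int_s^{s'}L_S([\gamma],\hat w)\,dt+C\le\int_s^{s'}L_\theta([\gamma],w)\,dt+C,\label{eq:oneplan}
\end{align}
where the second inequality is Lemma \ref{lem:plan} and the third uses $\theta\in S$.

At most $1+\log_2T+N_T$ forecasts are issued by time $T$, and the identifier causes at most $p$ additional plans. Summing \eqref{eq:oneplan} over the plans, using \eqref{eq:track}, and taking the infimum over $\gamma$ gives
\begin{equation}
\Reg(T)\le C(\log T+N_T).\label{eq:count}
\end{equation}
Lemma \ref{lem:forecast} now yields \eqref{eq:main}. The final statement follows from Proposition \ref{prop:free}.
\end{IEEEproof}

The next result shows that one dictionary adapts to unknown tidal frequencies and unknown smoothness.

\begin{cor}\label{cor:rates}
Under the hypotheses of Theorem \ref{thm:main}, there is a dictionary, depending only on $\mathcal W$, with the following properties.
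\begin{enumerate}
\item Suppose $w=w_1+(c_2,\dot c_2)$, where $w_1$ is a finite sum of sinusoids and $c_2^{(k-1)}$ is locally absolutely continuous for some integer $k\ge1$. With $P_T\triangleq\int_0^T\|c_2^{(k)}\|dt$,
\begin{equation}
\Reg(T)\le C'\Big(\log T+T^{\frac k{k+1}}P_T^{\frac1{k+1}}\Big),\qquad\forall T\ge2,\label{eq:rate}
\end{equation}
where $C'$ may also depend on $k$ and on a bound for the number, amplitudes, and frequencies of the sinusoids.
\item If $w$ is almost periodic (i.e., a uniform limit of finite sums of sinusoids), then $\limsup_{T\to\infty}\Reg(T)/T\le0$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
The following entropy estimate of Birman and Solomjak \cite{BS} is used: for $0<\delta\le1$, the unit ball of the Sobolev space $W^{k,1}(0,1)$ can be covered by $\exp(C_k\delta^{-1/k})$ balls of radius $\delta$ in $L^1(0,1)$.

Fix positive integers $k,m,T_0,\Delta$ with $T_0\ge2$ and $\Delta\le T_0$, and let $C'$ denote constants that may depend on $k$ and $m$. Let $\mathcal F$ be the set of $f\in W^{k,1}((0,T_0);\R^d)$ with
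\[
\sup\|f\|\le m,\qquad\|f^{(k)}\|_{L^1}\le\Delta^{k+1}T_0^{-k}.
\]
After time is rescaled to $(0,1)$, the $k$th derivative has $L^1$ norm at most $\Delta^{k+1}/T_0$. Split the rescaled function into its Taylor polynomial of degree $k-1$ at zero and a remainder, whose $W^{k,1}$ norm is at most $C'\Delta^{k+1}/T_0$. The remainders are covered by $\exp(C'\Delta)$ balls of radius $\Delta/T_0$. The polynomials have $L^1$ norm at most $m+T_0^k$ and lie in a space of dimension $kd$, so they are covered by $T_0^{C'}$ such balls.

Add the two covers, undo the scaling, and select one member of $\mathcal F$ from each ball that meets it. The result is a set $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\le C'(\Delta+\log T_0)$ such that each $f\in\mathcal F$ satisfies $\|f-f_0\|_{L^1}\le4\Delta$ for some $f_0\in\mathcal F_0$. The interpolation inequality $\|\dot q\|_{L^1}\le C'(\|q\|_{L^1}+\|q^{(k)}\|_{L^1})$ holds on unit intervals and, by summation, on $(0,T_0)$. Since $\Delta^{k+1}T_0^{-k}\le\Delta$, it gives $\|\dot f-\dot f_0\|_{L^1}\le C'\Delta$.

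Next, consider sums $\sum_{j=1}^m(\alpha_j\cos\omega_jt+\beta_j\sin\omega_jt)$ with $\alpha_j,\beta_j\in\R^{2d}$ and all scalar parameters in $[-m,m]$. Rounding the parameters to multiples of $T_0^{-2}$ changes such a sum by at most $C'$ in $L^1(0,T_0)$ and leaves at most $T_0^{C'}$ possibilities.

Place in the dictionary every signal obtained by adding a rounded sum to some $(f_0,\dot f_0)$, projecting onto $\mathcal W$, and extending by zero after $T_0$. The projection does not increase the distance to $w$. The signals with indices $(k,m,T_0,\Delta)$ share equally the weight
\[
\frac1{k(k+1)\,m(m+1)\,T_0(T_0+1)\,\Delta(\Delta+1)}.
\]
Over all indices, the weights sum to at most one.

For the first claim, take $T_0=\lfloor T\rfloor$ and $\Delta=\max\{1,\lceil(T_0^kP_T)^{1/(k+1)}\rceil\}$. Take $m$ large enough to cover $w_1$ and to bound $c_2$, which is bounded because $w$ and $w_1$ are. If $\Delta\le T_0$, the construction gives $\mathcal D_T\le C'(\Delta+\log T)$. Otherwise, $P_T>T_0$, and the trivial bound $\mathcal D_T\le CT$ suffices. In both cases, \eqref{eq:rate} follows from \eqref{eq:main}.

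For the second claim, approximate $w$ uniformly within $\delta$ by a sum of sinusoids. Taking $f=0$ and $\Delta=1$ gives $\mathcal D_T\le C_\delta\log T+C\delta T$, where $C$ is independent of $\delta$. Divide \eqref{eq:main} by $T$, let $T\to\infty$, and then let $\delta\to0$.
\end{IEEEproof}

To compare policies, write \eqref{eq:kin} and \eqref{eq:dyn} as $\dot\zeta=f(\zeta,w)+g\tau$, where $g\triangleq[\,0\ \ M^{-T}]^T$. If $V$ is locally Lipschitz, let $\mathcal T^*(t,\zeta)$ be the set of all limits of $-\frac12R^{-1}g^T\nabla_\zeta V$ along points of differentiability that converge to $(t,\zeta)$. Where $V$ is continuously differentiable, this set consists of the usual optimal policy for the actual current.

\begin{cor}\label{cor:policy}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $V$ is locally Lipschitz on $[0,T]\times\Omega\times\R^n$ and that $J_T^*\le V(0,\zeta(0))$. Both conditions hold in the setting of Proposition \ref{prop:free}. Then
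\begin{equation}
\int_0^T\min_{\tau^*\in\mathcal T^*(t,\zeta(t))}\|\tau(t)-\tau^*\|_R^2\,dt\le\Reg(T).\label{eq:policy}
\end{equation}
\end{cor}

\begin{IEEEproof}
At an interior point of differentiability, applying a constant input $u$ for a short time shows that $\partial_tV+\nabla_\zeta V^T(f+gu)+r(\zeta,u)\ge0$. Selecting $u=\tau^*=-\frac12R^{-1}g^T\nabla_\zeta V$ and completing the square yields, for every $\tau$,
\[
\partial_tV+\nabla_\zeta V^T(f+g\tau)+r(\zeta,\tau)\ge\|\tau-\tau^*\|_R^2.
\]
By continuity of $f$ and $w$, this inequality also holds for limits of gradients. The generalized gradient of a locally Lipschitz function is the convex hull of those limits, and any directional derivative that exists is the inner product of the direction with an element of the generalized gradient \cite[Proposition 2.1.2 and Theorem 2.5.1]{Clarke}. Hence, for almost every $t$, $\frac d{dt}V(t,\zeta(t))+r$ is at least the integrand in \eqref{eq:policy}. Integrating and using $V(T,\cdot)=0$ completes the proof.
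\end{IEEEproof}

\begin{rem}
By \eqref{eq:rate}, the average excess cost vanishes whenever $P_T=o(T)$. Under the conditions of Corollary \ref{cor:policy}, so does the mean-square policy error. In still water with $G(0)=0$, the local cost coincides with that of \cite{Walters} and $J_T^*=0$, so $\int_0^T\|\zeta\|^2dt=O(\log T)$. If $\mathcal D_T$ grows linearly, then \eqref{eq:main} is only a linear bound. A safeguard for that case is given in Appendix \ref{app:safe}.
\end{rem}

\begin{rem}
The dictionary of Corollary \ref{cor:rates} is very large. However, \eqref{eq:count} holds for any forecasts with values in $\mathcal W$, including $\hat w^j\equiv(c(t_j),0)$. For this choice, a failure interval of length $\ell\ge1/(4d\bar w)$ satisfies $1\le C\ell\int\|\dot c\|dt$. Taking square roots, summing, and using the Cauchy--Schwarz inequality gives $N_T\le C(T\int_0^T\|\dot c\|dt)^{1/2}$. Thus, the case $k=1$, $w_1=0$ of \eqref{eq:rate} requires no dictionary.
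\end{rem}

\section{Example and Lower Bound}\label{sec:lower}

A planar craft in a beam current is used to show that the residual formulation has a persistent cost and that the exponents in \eqref{eq:rate} cannot be improved in general.

\subsection{Example Craft}

Let $\eta=(\xi,\psi)\in\R^2\times\R$, $M_{RB}=M_A=\frac12I_3$, $D_A=\operatorname{diag}(1,2,1)$, and $G=0$, with the standard Coriolis matrices generated by these inertias. Let $A(\psi)\triangleq O(\psi)\operatorname{diag}(1,2)O(\psi)^T$, where $O(\psi)$ is the planar rotation. The yaw moment is $\ddot\psi+\dot\psi$, and the force in earth-fixed coordinates is
\[
F=\ddot\xi-\tfrac12\dot c+A(\psi)(\dot\xi-c).
\]
The weights $Q=\operatorname{diag}(1,1,6/\pi,1,1,41)$ and $R=I_3$ give
\[
r=\|\xi\|^2+\|\dot\xi\|^2+\tfrac6\pi\psi^2+41\dot\psi^2+\|F\|^2+(\ddot\psi+\dot\psi)^2.
\]
Let $\bar w=1$, and use the envelope of Proposition \ref{prop:free}, so that $J_T^*$ is the unconstrained optimum. For currents of the form $c=(\delta(t),1)$,
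\begin{equation}
\|Ac\|^2=1+\delta^2+3(\cos\psi-\delta\sin\psi)^2\ge1+3\cos^2\psi-3\delta\sin2\psi.\label{eq:drag}
\end{equation}

Define $U(\psi)\triangleq1+\frac6\pi\psi^2+3\cos^2\psi$. Its derivative $3(4\psi/\pi-\sin2\psi)$ is negative on $(0,\pi/4)$ and positive on $(\pi/4,\infty)$. Hence, the even function $U$ has exactly two minimizers, $\pm\pi/4$, with value $U_*=\frac52+\frac{3\pi}8$. Since $U''(\pm\pi/4)>0$ and $U$ grows quadratically, there is a constant $\mu>0$ such that $U-U_*\ge\mu\cos^22\psi$. Young's inequality, applied as in the Modica--Mortola estimate for phase transitions, yields
\begin{equation}
\Big|\frac d{dt}\sin2\psi\Big|\le\mu^{-1/2}\big(U(\psi)-U_*+\dot\psi^2\big).\label{eq:MM}
\end{equation}

\begin{lem}\label{lem:diss}
If $|\delta|,|\dot\delta|\le1$ and $T\ge2$, then every trajectory of the example craft satisfies
\begin{equation}
\int_0^Tr\,dt\ge\int_0^T\big(U(\psi)+\dot\psi^2-3\delta\sin2\psi\big)dt-C\Big(1+\int_0^T|\dot\delta|\,dt\Big),\label{eq:diss}
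\end{equation}
where $C$ is an absolute constant.
\end{lem}

\begin{IEEEproof}
Let $\beta(t)\triangleq\min\{1,t,T-t\}$ and $\tilde c\triangleq\beta c$. Expanding $\|F+A\tilde c\|^2\ge0$ gives
\[
\|F\|^2\ge-2\tilde c^TA\ddot\xi-2\tilde c^TA^2\dot\xi+\tilde c^TA\dot c+(2\beta-\beta^2)\|Ac\|^2.
\]
Since $\tilde c(0)=\tilde c(T)=0$, integration by parts replaces the first two terms by $2y_1^T\dot\xi+2y_2^T\xi$, where $y_1\triangleq\frac d{dt}(A\tilde c)$ and $y_2\triangleq\frac d{dt}(A^2\tilde c)$. The derivatives of $A$ and $A^2$ with respect to $\psi$ have norms $1$ and $3$, and $\|\tilde c\|\le\sqrt2$. Therefore,
\[
\|y_1\|^2+\|y_2\|^2\le\big(2\|\dot{\tilde c}\|+\sqrt2|\dot\psi|\big)^2+\big(4\|\dot{\tilde c}\|+3\sqrt2|\dot\psi|\big)^2\le40\|\dot{\tilde c}\|^2+40\dot\psi^2.
\]
Completing the squares with $\|\dot\xi\|^2+\|\xi\|^2$ leaves $\dot\psi^2$ from the term $41\dot\psi^2$. The integrals of $\|\dot{\tilde c}\|^2$, $|\tilde c^TA\dot c|$, and $(1-\beta)^2\|Ac\|^2$ are each at most $C(1+\int_0^T|\dot\delta|dt)$. Using \eqref{eq:drag} completes the proof.
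\end{IEEEproof}

\subsection{Results}

First, let $\delta=0$. Since $U(\psi)\ge4-3\psi^2$, Lemma \ref{lem:diss} shows that any controller with $\int_0^T\psi^2dt=o(T)$ has cost at least $4T-o(T)$. Resting at $\psi=\pi/4$ costs $U_*T$. Such a controller therefore has
\[
\Reg(T)\ge\tfrac38(4-\pi)\,T-o(T).
\]
This applies to the exactly optimal residual policy of \cite{Walters} with perfect compensation, for which $\int_0^\infty\zeta^TQ\zeta\,dt$ is finite. In the same current, \eqref{eq:rate} gives regret $O(\log T)$.

The next result applies to all causal controllers. Its proof uses independent perturbations on consecutive blocks, as in lower bounds under a variation budget (cf. \cite{BGZ}).

\begin{thm}\label{thm:lower}
For the example craft and each integer $k\ge1$, there are constants $\kappa_k,C>0$ with the following property. Let $T\ge2$ and $0<P\le T$. For every initial state and every causal controller, which may be randomized and may know $\theta$, $k$, $T$, and $P$, there is a smooth current with $w\in[-1,1]^4$ and $\int_0^T\|c^{(k)}\|dt\le P$ such that
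\[
\mathbb E\,\Reg(T)\ge\kappa_k\,T^{\frac k{k+1}}P^{\frac1{k+1}}-C.
\]
\end{thm}

\begin{IEEEproof}
Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)$ and unit integral, and let $\alpha\triangleq\sqrt\mu/3$. Divide $[0,T]$ into $N$ blocks of length $H=T/N$, and define
\[
\delta(t)\triangleq\frac\alpha H\sum_{j=0}^{N-1}\sigma_j\varphi\Big(\frac tH-j\Big),
\]
where the $\sigma_j$ are independent uniform signs. If $H$ exceeds a constant $H_0\ge1$, then $|\delta|,|\dot\delta|\le1$, and the integral of $\delta^2+|\dot\delta|$ over each block is at most $C/H$.

Consider the causal controller, whose cost may be assumed finite almost surely. Let $E_j$ be the integral of $U-U_*+\dot\psi^2$ over block $j$. By \eqref{eq:MM}, $\sin2\psi$ remains within $\mu^{-1/2}E_j$ of its value at the start of the block. Hence,
\[
3\int_{jH}^{(j+1)H}\delta\sin2\psi\,dt\le3\alpha\sigma_j\sin2\psi(jH)+E_j.
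\]
By causality, $\psi(jH)$ is independent of $\sigma_j$, so the first term on the right has mean zero. Substituting into \eqref{eq:diss} cancels the terms $E_j$ and yields
\begin{equation}
\mathbb E\int_0^Tr\,dt\ge U_*T-C(1+N/H).\label{eq:causal}
\end{equation}

To bound $J_T^*$, let $N$ be a multiple of an integer $K$, and arrange the blocks in consecutive groups of $K$. For each group, let $X$ be the sum of its signs. The comparison path keeps $\xi=0$. During the first time unit of the group, it turns along a cubic to $\psi=\pi/4$ if $X\ge0$ and to $\psi=-\pi/4$ otherwise, and then it rests. By the equality in \eqref{eq:drag}, the local cost at rest at $\pm\pi/4$ is at most $U_*\mp3\delta+C(\delta^2+|\dot\delta|)$. The group therefore costs at most
\[
U_*KH-3\alpha|X|+C_2+CK/H,
\]
where $C_2$ accounts for the turn and is independent of $K$ and $H$.

Since $\mathbb EX^2=K$ and $\mathbb EX^4\le3K^2$, H\"older's inequality gives $\mathbb E|X|\ge\sqrt{K/3}$. Fix $K$ such that $\alpha\sqrt{3K}\ge C_2+2$. Then $\mathbb EJ_T^*\le U_*T-2N/K+CN/H$. Combining this bound with \eqref{eq:causal}, and increasing the constant $H_0$, gives
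\begin{equation}
\mathbb E\,\Reg(T)\ge N/K-C,\qquad H\ge H_0.\label{eq:N}
\end{equation}
Some fixed choice of the signs also satisfies \eqref{eq:N}.

Finally, $\int_0^T\|c^{(k)}\|dt=\alpha_kN^{k+1}T^{-k}$, where $\alpha_k\triangleq\alpha\|\varphi^{(k)}\|_{L^1}$. Let $\Delta\triangleq(T^kP)^{1/(k+1)}\le T$, and let $N$ be the largest multiple of $K$ that does not exceed $\Delta\min\{H_0^{-1},\alpha_k^{-1/(k+1)}\}$. If $N>0$, then $H\ge H_0$, the variation constraint holds, and \eqref{eq:N} proves the claim. If $N=0$, then $\Delta$ is bounded by a constant, and the claim follows for $\delta=0$ from $\Reg(T)\ge0$.
\end{IEEEproof}

\begin{rem}
The proof uses $2^N$ currents, each within $L^1(0,T)$ distance $CN$ of one constant current. Taking as the dictionary either these $2^N$ signals or the single constant signal, \eqref{eq:N} shows that the linear dependence of \eqref{eq:main} on each term of \eqref{eq:D} is necessary. The lower bound concerns the example craft, and smaller regret may be possible for other craft or weights. The additive term $\log T$ is not claimed to be necessary.
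\end{rem}

\section{Conclusion}

A station keeping policy is developed for a fully actuated craft with uncertain hydrodynamics in a measured time-varying current. The state is UUB, and the cost, including all of the thrust, is compared with that of the best admissible trajectory chosen in hindsight. The regret is logarithmic for finite sums of tidal constituents. For currents with a given variation of any order, the bound is optimal on an explicit craft, up to constants and the additive logarithm. The analysis assumes exact measurements and an exact model structure. Moreover, the grid in \eqref{eq:bellman} grows with time and is exponential in the number of DOF. Measurement noise, efficient implementation, and experimental validation are not addressed.

\appendices

\section{Proof of Proposition \ref{prop:free}}\label{app:envelope}

In this appendix, $a\triangleq\ddot\eta$, $L\triangleq L_\theta$, and the constants do not depend on an envelope. The growth conditions and \eqref{eq:inv} give
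\begin{equation}
\|x\|^2\le CL,\qquad\|a\|\le C(1+L).\label{eq:growth}
\end{equation}
On bounded sets of $x$, also $\|a\|^2\le C(1+L)$. Consider an interval whose length is bounded above and away from zero. By \eqref{eq:growth}, a bound on the cost bounds $x$ in $L^2$ and $a$ in $L^1$. It therefore bounds $x$ uniformly, and then $a$ in $L^2$.

Consequently, an unconstrained minimizing sequence on $[0,T]$ has a subsequence along which $x$ converges uniformly and $a$ converges weakly in $L^2$. By \eqref{eq:inv}, the inputs converge weakly as well. Weak lower semicontinuity shows that the limit is a minimizer. It remains to bound this minimizer independently of $T$.

\emph{State bound.} Let $L_0\triangleq\max_{\Theta\times\mathcal W}L_\vartheta(0,0,w)$, and let $\mathcal B$ be a closed ball of states outside which $L\ge L_0+1$. Call a time $t$ good if $t\in\{0,T\}$ or $x(t)\in\mathcal B$. On an interval $I$ of length at least two with good endpoints, the minimizer can be replaced by a path that moves to the origin along a cubic in unit time, rests there, and returns along a cubic in unit time. The cubic is omitted at an endpoint equal to $0$ or $T$. Minimality gives
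\begin{equation}
\int_IL\,dt\le C+L_0|I|.\label{eq:local}
\end{equation}
Starting from zero, cut $[0,T]$ at the first good time at least two units after the preceding cut. Merge a final remainder shorter than two with the preceding piece. On each piece $I$, the state lies outside $\mathcal B$ except on a set of measure at most four. Hence, $(L_0+1)(|I|-4)\le C+L_0|I|$, so $2\le|I|\le C$. By \eqref{eq:local} and the first paragraph, $\sup_I\|x\|\le C$ and $\|a\|_{L^2(I)}\le C$.

\emph{Acceleration bound.} On a piece $I$, let $b\triangleq a\mathbf 1_{\|a\|>\bar a}$ and $m\triangleq\|b\|_{L^1(I)}\le C$. Let $q$ be the affine function with $\int_I(b-q)dt=\int_It(b-q)dt=0$, so that $\sup_I\|q\|\le Cm$. Replacing $a$ by $a-b+q$ preserves the states at both ends of $I$ and changes the state inside $I$ by at most $Cm$.

There is a constant $\kappa>0$ such that, for large $\bar a$, $L(x,a,w)-L(x,0,w)\ge\kappa\bar a\|a\|$ wherever $\|a\|>\bar a$. Thus, removing $b$ with the state held fixed saves at least $\kappa\bar am$. Adding $q$ and changing the state costs at most $Cm\int_I(1+\|a\|^2)dt\le Cm$. For a sufficiently large constant $\bar a$, minimality forces $m=0$. The minimizer is then admissible for this $\bar a$ and sufficiently large constants $\bar v$ and $b_i$.

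\emph{Lipschitz continuity.} Fix $T$, and let the initial data $(t,x)$ range over a compact set. The path with zero acceleration has bounded cost. By \eqref{eq:growth} and the bound on the initial state, minimizers exist as above, with $x$ uniformly bounded and $a$ bounded in $L^2$. The terminal state is free, so the preceding argument applies on $[t,T]$ with $q=0$ and bounds $a$ uniformly. Applying an optimal acceleration from another initial state $x'$ in the compact set changes the cost by at most a constant times $\|x-x'\|$. Hence, $V$ is locally Lipschitz in the state. Along a minimizer, $V(t,\zeta(t))=\int_t^{t'}r\,ds+V(t',\zeta(t'))$ with $r$ and $\dot\zeta$ bounded, which gives Lipschitz continuity in time. \hfill\IEEEQED

\section{Extension to Unpredictable Currents}\label{app:safe}

If forecasts fail frequently, it may be cheaper to hold the station exactly, as the ideal policy of \cite{Walters} does asymptotically. A randomized modification secures both guarantees (cf. \cite{DM} for a related combination of benchmarks).

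\begin{prop}
Under the hypotheses of Theorem \ref{thm:main}, there is a randomized reference for which the boundedness conclusions of that theorem hold surely and, for every current fixed in advance and all $T\ge2$,
\[
\mathbb E\,\Reg(T)\le C(\log T+\mathcal D_T),\qquad
\mathbb E\int_0^Tr\,dt\le\int_0^TL_\theta(0,0,w)\,dt+CT^{2/3}.
\]
\end{prop}

\begin{IEEEproof}
Divide $[1,\infty)$ into stages $u=1,2,\dots$, where stage $u$ consists of $4^u$ blocks of length $2^u$. A block of stage $u$ is \emph{tested} if more than $4^u$ forecasts have failed before it begins. This depends only on the current. In untested blocks, the reference is generated as in Section \ref{sec:policy}, with a new plan after each tested block.

In a tested block, two admissible candidates are simulated from the present reference state, with $S$ frozen at its value at the start of the block. The first follows Section \ref{sec:policy}, beginning with a new plan. The second returns to the station and rests. The loss of a candidate is its integral of $L_S(\cdot,w)$ over the block. At the start of the block, the candidate to be applied is drawn by exponential weights, restarted at each stage. Neither loss depends on that draw.

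For two experts, losses in $[0,b]$, and at most $m$ rounds, exponential weights with rate $1/(b\sqrt m)$ has cumulative mean loss within $b\sqrt m$ of either expert after every round \cite[Theorem 2.2]{CBL}. In stage $u$, this excess is at most $\bar L4^u$.

The reference is admissible, so the boundedness conclusions and \eqref{eq:track} hold. Suppose that the last tested block begun before $T$ lies in stage $u$. There are at most $C4^u$ tested blocks. Freezing $S$ affects at most $p$ of them, each by at most $\bar L2^u$, and an unfinished tested block costs at most $\bar L2^u$. Thus, the draws, the additional plans and returns, the freezing, and the unfinished block together contribute at most $C4^u$. If no block is tested, they contribute nothing.

For the first bound, compare with the first candidate and apply \eqref{eq:oneplan} to each actual or simulated plan. Since $4^u<N_T$, the bound \eqref{eq:count} holds in expectation, and Lemma \ref{lem:forecast} applies.

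For the second bound, let $v$ be the last stage begun before $T$, so that $4^v\le CT^{2/3}$. The untested blocks contain at most $4^v+C2^v$ failures. Apply \eqref{eq:oneplan} with $\gamma=0$ in those blocks, and compare with the second candidate in the tested blocks, using $L_S\le L_\theta$. The total excess is at most $C(\log T+4^v)\le CT^{2/3}$.
\end{IEEEproof}

\end{document}
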